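# An elementary convergence proof for the deepest-cut algorithm in multiplicative programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The outcome space algorithm of Oliveira and Ferreira for minimizing a product of positive convex functions on a compact convex set is revisited. Their convergence theorem states that every limit point of the iterates is globally optimal, provided that the subproblems are solved exactly and the initial box lies in the positive orthant and contains the optimal outcomes. A simpler proof is given, in which the limit point is tested against a single weighting vector, and feasibility and optimality both follow from the equality case of the arithmetic-geometric mean inequality. No separation theorem is used. The proof is valid for positive continuous factors on any nonempty compact set, convex or not.

**Keywords** Global optimization · Multiplicative programming · Cutting planes · Arithmetic-geometric mean inequality

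## 1 Introduction

The subject of this paper is the convergence of a cutting plane method for minimizing a product of $m$ positive functions. Such problems are generally nonconvex even when the factors are convex. Their applications and classical solution methods are surveyed in [8].

Many algorithms work in the $m$-dimensional *outcome space* of the values of the factors. Outer approximation in this space is used in [12], and is combined with branch-and-bound in [1]. In [11] an approximation method for convex multiobjective programs is turned into a cut and bound algorithm. For linear data, finite algorithms of a related type are derived in [4]. Outer approximation has also been applied to nonconvex multiobjective problems, where it recovers the convex hull of the set of dominated outcomes [3].

In [10] Oliveira and Ferreira describe the feasible region in the outcome space by infinitely many linear inequalities, and add a most violated one (a *deepest cut*) at each iteration. Their main result [10, Theorem 7] is that all limit points of the iterates are optimal. Its proof has two parts. First, the argument of Kelley [7] and the continuity of a max-min function show that a limit point satisfies all the inequalities. Second, a point satisfying all the inequalities is shown to be feasible [10, Theorem 5]. This requires the feasible region to be convex and closed, the separation theorem, and a sign analysis of the separating normal. General convergence results for semi-infinite programming ([2]; see also [5, Lemma 2]) can replace the first part, but they leave the second one to be proved.

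The proof presented here dispenses with the second part and with the continuity of the max-min function. A limit point comes from relaxations, so its objective value does not exceed the optimal one. For such a point, *one* of the inequalities already forces feasibility, namely the one whose weights are reciprocal to the coordinates of the point. Convexity is never invoked. The theorem is therefore obtained for positive continuous factors on a nonempty compact set, with exactly solved subproblems and an initial box as in [10].

The ingredients are classical. The comparison of two iterates through a cut is Kelley's, and is also used in [10]. Reciprocal weights, taken at an optimal solution, occur in the parametric characterization of Katoh and Ibaraki [6], recalled in [10, Theorem 2]. The arithmetic-geometric mean inequality underlies the reformulation of Kuno, Yajima and Konno [9], and its logarithmic form, with the equality case, is used for a similar purpose in [13]. The contribution of this paper is to apply these weights at a point not yet known to be feasible, so that the equality case does the work of the separation theorem. We are not aware of an earlier proof along these lines. No result from the references is assumed below.

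Section 2 fixes the problem and the assumptions. Section 3 contains the algorithm and the convergence proof, followed by an error bound for finite termination. A small example is worked out in Sect. 4, and Sect. 5 concludes.

*Notation.* We write $\mathbb{R}^m_+$ and $\mathbb{R}^m_{++}$ for the nonnegative and positive orthants, and order vectors coordinate by coordinate. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Sums and products over $i$ run from $1$ to $m$.

## 2 Preliminary results

Let $\Omega\subset\mathbb{R}^n$ be nonempty and compact, and let $f=(f_1,\dots,f_m):\Omega\to\mathbb{R}^m_{++}$ be continuous. These assumptions are in force throughout. They cover the setting of [10], because a convex function that is finite on $\mathbb{R}^n$ is continuous. With $u(y):=\prod_i y_i$, the multiplicative problem is

$$
(P_M)\ \left|\ \begin{array}{l}\text{minimize } v(x):=u(f(x))\\ \text{subject to } x\in\Omega.\end{array}\right.
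$$

Its minimum is attained and is denoted by $v^\star$. The associated outcome space problem is

$$
(P_{\mathcal F})\ \left|\ \begin{array}{l}\text{minimize } u(y)\\ \text{subject to } y\in\mathcal F:=f(\Omega)+\mathbb{R}^m_+.\end{array}\right.
$$

Since $f(\Omega)\subset\mathcal F$ and $u$ is increasing on $\mathbb{R}^m_{++}$, the optimal value of $(P_{\mathcal F})$ is also $v^\star$.

Let $\mathcal W:=\{w\in\mathbb{R}^m_+ : \sum_i w_i=1\}$. For $w\in\mathcal W$, the symbol $x(w)$ stands for an arbitrary minimizer of $\langle w,f(x)\rangle$ on $\Omega$. Every $y\in\mathcal F$ satisfies $y\ge f(x)$ for some $x\in\Omega$, and therefore

$$
\langle w,y\rangle\ \ge\ \langle w,f(x(w))\rangle\qquad\text{for all } y\in\mathcal F,\ w\in\mathcal W. \tag{1}
$$

The violation of inequality (1) at a point $y\in\mathbb{R}^m$, and the largest such violation, are

$$
\phi_y(w):=\langle w,f(x(w))-y\rangle,\qquad \theta(y):=\max_{w\in\mathcal W}\phi_y(w).
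$$

The maximum exists because $\phi_y$, a minimum of linear functions of $w$, is upper semicontinuous on the compact set $\mathcal W$.

## 3 The outcome space argument

### 3.1 Feasibility from a single weight

For $y\in\mathbb{R}^m_{++}$, define the *reciprocal weight* $r(y)\in\mathcal W$ by

$$
r_i(y):=\frac{c(y)}{y_i},\qquad c(y):=\Big(\sum_i \frac1{y_i}\Big)^{-1}.
$$

**Theorem 1** *Let $y\in\mathbb{R}^m_{++}$ and $x\in\Omega$ satisfy $u(y)\le v^\star$ and $\langle r(y),f(x)-y\rangle\le0$. Then $y=f(x)$, and $y$ and $x$ are optimal for $(P_{\mathcal F})$ and $(P_M)$, respectively.*

*Proof* Put $t_i:=f_i(x)/y_i>0$. The hypotheses give $\prod_i t_i=v(x)/u(y)\ge1$ and $\sum_i(t_i-1)\le0$. Hence

$$
\sum_i\,(t_i-1-\ln t_i)\le0 .
$$

Since $t-1-\ln t>0$ for every positive $t\ne1$, all the $t_i$ equal $1$. Thus $y=f(x)\in\mathcal F$ and $v(x)=u(y)\le v^\star$. □

### 3.2 Relaxed problems

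Let $\mathcal P^0=\{y:\underline y\le y\le\overline y\}$, with $\underline y\in\mathbb{R}^m_{++}$, be a box containing at least one optimal solution of $(P_{\mathcal F})$. (In [10] it is required to contain all of them.) The algorithm generates polytopes $\mathcal P^0\supset\mathcal P^1\supset\cdots$ by adding inequalities of the form (1), none of which removes that solution. Consequently $u$ has a minimizer $y^k$ on each $\mathcal P^k$, and

$$
u(y^k)\le v^\star,\qquad k=0,1,2,\dots \tag{2}
$$

### 3.3 Global convergence

The following is Algorithm $A_2$ of [10]. As in the convergence theorem of that paper, the subproblems are taken to be solved exactly, and the method used to solve them is immaterial. Ties may be broken in any way.

**Algorithm $A_2$**

**Step 0:** Take $\mathcal P^0$ as in Sect. 3.2, a tolerance $\epsilon>0$, and $k:=0$.

**Step 1:** Compute a global minimizer $y^k$ of $u$ on $\mathcal P^k$.

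**Step 2:** Compute a maximizer $w^k$ of $\phi_{y^k}$ on $\mathcal W$. Stop if $\theta(y^k)<\epsilon$. Otherwise let

$$
\mathcal P^{k+1}:=\{y\in\mathcal P^k:\langle w^k,y\rangle\ge\langle w^k,f(x(w^k))\rangle\},
$$

increase $k$ by one and go to Step 1.

The convergence theorem concerns the infinite sequence obtained when the stopping test is omitted.

**Theorem 2** *Let $\Omega$ be nonempty and compact, let $f$ be positive and continuous on $\Omega$, and let $\{y^k\}$ be generated by Algorithm $A_2$ without the stopping test. Then every limit point $y^\star$ of $\{y^k\}$ is an optimal solution of $(P_{\mathcal F})$. Moreover, $x^\star:=x(r(y^\star))$ is an optimal solution of $(P_M)$ and $f(x^\star)=y^\star$.*

*Proof* We have $y^\star\in\mathcal P^0\subset\mathbb{R}^m_{++}$, and $u(y^\star)\le v^\star$ by (2). For all $l>k$,

$$
\langle r(y^\star),f(x^\star)-y^k\rangle\ \le\ \langle w^k,f(x(w^k))-y^k\rangle\ \le\ \langle w^k,y^l-y^k\rangle\ \le\ \|y^l-y^k\|. \tag{3}
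$$

The first inequality holds because $w^k$ maximizes $\phi_{y^k}$, the second because $y^l\in\mathcal P^{k+1}$, and the third because $\|w^k\|\le1$. Letting $k<l$ tend to infinity along a subsequence converging to $y^\star$, we obtain $\langle r(y^\star),f(x^\star)-y^\star\rangle\le0$. Theorem 1 now gives all the assertions. □

This establishes [10, Theorem 7] in full. Note that $r(y^\star)$ and $x^\star$ remain fixed in (3), so the only function of $y^k$ whose limit is taken on the left is affine. This is why no regularity of $\theta$ is needed.

The same weight yields an approximate solution of $(P_M)$ when the stopping test is used. The next result is a supplement and plays no part in the proof above.

**Theorem 3** *Under the same assumptions on $\Omega$ and $f$, Algorithm $A_2$ with $\epsilon>0$ stops at some iteration $k$. With $\hat x:=x(r(y^k))$ and $\mu:=\min_i\underline y_i$,*

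$$
u(y^k)\ \le\ v^\star\ \le\ v(\hat x)\ \le\ (1+\epsilon/\mu)^m\,u(y^k).
$$

*Proof* If the algorithm never stopped, the last two inequalities of (3) would give $\|y^l-y^k\|\ge\theta(y^k)\ge\epsilon$ for all $l>k$. This is impossible in the compact set $\mathcal P^0$.

At the final iteration, put $t_i:=f_i(\hat x)/y^k_i$. Then

$$
c(y^k)\sum_i(t_i-1)=\phi_{y^k}(r(y^k))\le\theta(y^k)<\epsilon .
$$

Since $c(y^k)\ge\mu/m$, the arithmetic mean of the $t_i$ is less than $1+\epsilon/\mu$. The arithmetic-geometric mean inequality gives $v(\hat x)/u(y^k)=\prod_i t_i\le(1+\epsilon/\mu)^m$. The other two inequalities follow from (2) and $\hat x\in\Omega$. □

## 4 Illustrative example

Take $n=m=2$, $f(x)=x$, $a=(1,2)$, $b=(3,1)$ and $\mathcal P^0=[1,3]\times[1,2]$. Let $\Omega$ be either the segment $[a,b]$ or the two-point set $\{a,b\}$. In both cases $v^\star=2$, attained only at $a$, and

$$
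\phi_y(w)=\min\{\langle w,a-y\rangle,\ \langle w,b-y\rangle\}.
$$

The first iterate is $y^0=(1,1)$, with $w^0=(1/3,2/3)$ and $\theta(y^0)=2/3$. For $\epsilon\le2/3$ the cut $y_1+2y_2\ge5$ is added. Then $y^1=a$ and $\theta(y^1)=0$, so the algorithm stops.

For $\Omega=\{a,b\}$, the midpoint $z=(2,3/2)$ satisfies every inequality in (1) but does not belong to $\mathcal F$. The description of $\mathcal F$ on which the proof in [10] rests is thus false for this nonconvex problem, whereas Theorems 1–3 apply. The point $z$ is excluded from Theorem 1 because $u(z)=3>v^\star$.

For $\Omega=[a,b]$, the example shows why $\hat x$ is used in Theorem 3 instead of the point $x(w^k)$ returned in [10]. We have $\phi_{y^1}(w)=\min\{0,2w_1-w_2\}$, so $w^1=(1/3,2/3)$ and $x(w^1)=b$ are admissible choices. Yet $v(b)=3$, however small $\epsilon$ is. The reciprocal weight $r(y^1)=(2/3,1/3)$ selects the optimal solution $\hat x=a$. This issue does not affect the convergence theorem of [10], which is a statement about the outcomes $y^k$.

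## 5 Conclusions

The convergence theorem of Oliveira and Ferreira has been derived from one chain of inequalities and the scalar inequality $\ln t\le t-1$ with its equality case. Compactness of the feasible set and positivity and continuity of the factors are the only properties of the problem that have been used. Convexity remains valuable in practice, since it makes the weighted problems defining $x(w)$ tractable, but the convergence of the exact algorithm does not depend on it.
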